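# How often does a fair coin look biased?

Claude

*Autonomous unpublished manuscript*

**Abstract.** An observer who suspects that a coin has a hidden, drifting bias of unknown strength will sometimes find such a bias in a fair coin. Bialek argued perturbatively that, for a Gaussian bias with finite correlation time, this happens after $N$ flips with probability of order $N^{-1/4}(\ln N)^{-5/8}$. We prove an asymptotically exact formula that holds for every correlated, ergodic, stationary Gaussian bias, however slowly its correlations decay. For a finite correlation time it confirms the power $1/4$, corrects the logarithmic exponent to $3/4$, and gives the constant. Correlations decaying as $n^{-\gamma}$ with $\gamma<1/2$ give instead $N^{-(1-\gamma)/2}(\ln N)^{-(1+\gamma)/2}$, again with an explicit constant. We also find the probability of missing a real bias, and the probability that a fair coin is called biased at any time after the $N$th flip.

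---

People see streaks in sequences that contain none, and this has long been read as a failure of intuition about chance [1]. Another reading is that the task is hard. Randomness is a limiting case of the patterns it must be distinguished from, so even an ideal observer gets only weak evidence in its favor [2], and tests for streakiness need large samples [3]. Bialek [4] made the difficulty quantitative. His observer compares a fair coin with a coin whose bias is a Gaussian process of known correlation function and unknown amplitude. By expanding the likelihood to fourth order in the amplitude and treating a quadratic statistic as Gaussian, he found that the chance of calling a fair coin biased decays only as $N^{-1/4}(\ln N)^{-5/8}$.

That calculation does not control its remainders, and it needs square-summable correlations. The rigorous asymptotic theory of Bayes tests goes back to Rubin and Sethuraman [5] and Johnson and Truax [6], and has been revisited recently [7]. It concerns independent observations and does not cover a hidden process that changes at every flip. For long memory, the closest results we know concern local asymptotic normality of fractional signals in Gaussian noise [8], which does not determine error probabilities that vanish as a power of $N$. Here we solve the binary problem to relative error $o(1)$, with no assumption on the rate at which correlations decay. The answer is one formula in the eigenvalues of the correlation matrix, Eq. (30). The short-memory law (33) turns out to be its smallest possible value for a given total squared correlation.

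We use the model of Ref. [4]. The flips are $\sigma_n=\pm1$, and under the law $P_0$ of a fair coin all sequences are equally likely. Under the alternative $P_1$,

$$P_1(\sigma\mid h,g)=\prod_{n=1}^N\frac{1+\sigma_nm_n}{2},\qquad m_n=\tanh(hg_n).\tag{1}$$

Here $g$ is a centered stationary Gaussian sequence with unit variance and correlation function $C(n)$. The amplitude $h\ge0$ is independent of $g$. Its prior $\Pi$ is arbitrary, except that near $0$ it has a density tending to $\rho\in(0,\infty)$. We assume only that

$$C(j)\ne0\ \text{ for some fixed } j\ge1,\qquad \frac1N\sum_{n=1}^NC(n)^2\to0.\tag{2}$$

Without the first condition $P_1=P_0$. The second is ergodicity of $g$, and holds whenever $C(n)\to0$.

Let $B=B_N=P_1(\sigma)/P_0(\sigma)$, let $e^\mu$ be the prior odds in favor of fairness, and put $r=\rho e^{-\mu}$. The optimal observer declares a bias when $B>e^\mu$. We study

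$$P_{\rm error}=P_0(B_N>e^\mu),\quad P_{\rm miss}=P_1(B_N\le e^\mu),\quad P_{\rm ever}=P_0\Big(\sup_{n\ge N}B_n>e^\mu\Big).\tag{3}$$

Let $\hat C$ be the $N\times N$ correlation matrix, with eigenvalues $\lambda_1\ge\dots\ge\lambda_N$ and orthonormal eigenvectors $v_k$. Write $g=\sum_k\sqrt{\lambda_k}\,\xi_kv_k$ with independent standard normal $\xi_k$, and set

$$a_k=|\lambda_k-1|,\qquad V=\sum_{1\le n<n'\le N}C(n'-n)^2=\tfrac12\sum_ka_k^2,\qquad h_0=V^{-1/4},\qquad \ell=\tfrac14\ln V.\tag{4}$$

Since $N\lesssim V\le N^2$, we have $\ell\asymp\ln N$. Define a random function $D$ and a random amplitude $H$ by

$$D(h)=\sum_kd(h^2a_k)\,\xi_k^2,\qquad d(u)=\tfrac12[u-\ln(1+u)],\qquad D(H)=\ell.\tag{5}$$

We will see that $D(h)$ is the evidence produced by a bias of amplitude $h$, and that $\ell$ is the penalty for not knowing $h$. Thus $H$ is the amplitude at which the bias becomes visible. Our aim is to show that $P_{\rm error}\sim r\,E[1/D'(H)]$.

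The ratio $d(u)/u$ increases, while $d(u)/u^2$ decreases from $1/4$. Hence $2\le hD'(h)/D(h)\le4$, and

$$\frac H{4\ell}\le\frac1{D'(H)}\le\frac H{2\ell},\qquad H^4\ge\frac{4\ell}{\sum_ka_k^2\xi_k^2},\qquad EH\ge(2\ell)^{1/4}h_0,\tag{6}$$

the last by Jensen's inequality. We may therefore call a quantity *negligible* if it is $O(h_0/\ell^2)$. An event holds *with overwhelming probability* (w.o.p.) if its failure probability is smaller than every power of $1/N$. Implied constants may depend on $C$, $\Pi$ and $\mu$, and all $o(\cdot)$ bounds are deterministic. For a matrix $J$, $\|J\|_F$ is its Frobenius norm and $J^\circ$ is $J$ with its diagonal set to zero.

We need some standard inequalities. Let $y$ have independent centered entries that are standard normal or uniformly bounded. By the Hoeffding and Hanson–Wright inequalities [9], w.o.p. $|u\cdot y|\le\ell|u|$ and $|y\cdot Jy-E(y\cdot Jy)|\le\ell^2\|J\|_F$. The $L^p$ norms of these two quantities are $O_p(|u|)$ and $O_p(\|J\|_F)$. For a Gaussian vector $z$ with covariance $\Sigma$, the $L^p$ norm of $\Phi(z)-E\Phi(z)$ is $O_p(\|\Sigma\|^{1/2})$ times that of $|\nabla\Phi(z)|$. If $\Phi$ is $L$-Lipschitz, this difference is sub-Gaussian on the scale $L\|\Sigma\|^{1/2}$ [10].

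Next, if weights $0\le\alpha_k\le\alpha$ sum to one, then

$$P\Big(\sum_k\alpha_k\xi_k^2\le t\Big)\le(et)^{1/(2\alpha)}.\tag{7}$$

Indeed, concavity of the logarithm bounds the Laplace transform at $u$ by $(1+2u\alpha)^{-1/(2\alpha)}$, and we take $u=1/(2\alpha t)$ in Chernoff's bound.

Finally, let $X(s)$ be a smooth random function on a subinterval of $[1/N,1]$. If $W$ is nondecreasing with $W(2s)\le4W(s)$, then

$$\|X(s)\|_p+\|sX'(s)\|_p\le W(s)\ \text{ for all }s\quad\Longrightarrow\quad\Big\|\sup_s\frac{|X(s)|}{W(s)}\Big\|_p\lesssim\ell^{1/p}.\tag{8}$$

This follows by integrating $X'$ over each of $O(\ell)$ dyadic intervals and summing $p$th powers.

The derivation has five steps. *The first step is to collect facts about the spectrum.* By (2), $\lambda_1^2\le{\rm Tr}\,\hat C^2=o(N^2)$. Also $\lambda_1\ge1+|C(j)|$, so $a_1\asymp\lambda_1$. The trace norm of $\hat C-1$ dominates the sum along any diagonal, so $\sum_ka_k\ge(N-j)|C(j)|$ and hence $\sum_{k\ge2}a_k\gtrsim N$. The first mode may dominate $V$, and we treat it separately. Put

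$$h_1=\Big(\sum_{k\ge2}a_k^2\Big)^{-1/4},\qquad S=h_1^4\sum_{k\ge2}a_k^2\xi_k^2,\qquad b=\ell^6h_1,\qquad M=\hat C-\lambda_1v_1v_1^{\mathsf T}.\tag{9}$$

Then $h_1\lesssim N^{-1/4}$, $\|M\|_F\lesssim h_1^{-2}$, and $h_0\asymp\min(h_1,a_1^{-1/2})$.

Call a mode $k\ge2$ *low* if $\lambda_k\le N^{1/5}$, and *high* otherwise. Let $T=\sum_{\rm high}\lambda_k$ and $U=\sum_{\rm high}\lambda_k\xi_k^2$. Since ${\rm Tr}\,\hat C=N$, there are at most $N^{4/5}$ high modes, and

$$\sum_{\rm low}(\lambda_k-1)=-T+o(N),\qquad\sum_{\rm low}a_k^2+T\gtrsim N.\tag{10}$$

The second bound follows from $\sum_{\rm low}a_k+T\gtrsim N$ and Cauchy–Schwarz. W.o.p.,

$$\max_n|g_n|\le\ell,\quad\sum_k\xi_k^2\le2N,\quad\sum_{\rm low}\lambda_k^i(\xi_k^2-1)=o(N)\ \ (i=0,1,2),\quad T\le N^{1/10}U+o(N).\tag{11}$$

Only the last bound needs comment. Either $T\le\sqrt{\lambda_1N}=o(N)$, or (7) applies to $U/T$ with $\alpha=\sqrt{\lambda_1/N}\to0$ and $t=N^{-1/10}$.

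Let $Y=\sum_{k\ge2}\lambda_k(\lambda_k-1)\xi_k^2$. On the event (11),

$$Y\ge\sum_{\rm low}a_k^2-T+\tfrac12N^{1/5}U-o(N)\gtrsim N,\qquad\sum_{k\ge2}(\lambda_k^2+a_k^2)\xi_k^2=2Y+\sum_{k\ge2}\xi_k^2\lesssim Y.\tag{12}$$

We will use two crude ceilings on the amplitude, the second depending only on $\xi_1$:

$$\bar H=\ell^2\min\Big\{\frac{1+|\xi_1|^{-1}}{\sqrt{a_1}},\ h_1(1+S^{-1/2})\Big\},\qquad H_+=\min\Big\{\ell^2\frac{1+|\xi_1|^{-1}}{\sqrt{a_1}},\ b\Big\}.\tag{13}$$

They satisfy $\min(\bar H,b)\le H_+$ and

$$H\lesssim\ell^{-3/2}\bar H,\qquad EH_+\lesssim\ell^6h_0,\qquad E[\bar H;\bar H>b]\lesssim h_0/\ell^2,\qquad E\bar H\lesssim\ell^3h_0.\tag{14}$$

The first bound holds because $D(h)\ge d(1)h^2a_1\xi_1^2$ for $h\ge a_1^{-1/2}$, and $D(h)\ge d(1)(h/h_1)^2S$ for $h\ge h_1$. Integrating over $\xi_1$ gives $EH_+\lesssim\min(b,\ell^3a_1^{-1/2})$, which proves the second.

For the other two, suppose first that $a_1\ge h_1^{-2}/2$, so that $a_1^{-1/2}\asymp h_0$. For $h\ge b$, the event $\bar H>h$ forces the independent events $|\xi_1|\lesssim\ell^2h_0/h$ and $\sqrt S\lesssim\ell^2h_1/h$, and we use (7) with $\alpha=1$. If instead $a_1<h_1^{-2}/2$, then $h_1\asymp h_0$ and the weights in $S$ are at most $1/2$, so $P(S\le t)\le et$. In both cases $P(\bar H>h)\lesssim\ell^4h_0h_1/h^2$ for $h\ge b$, which gives the third bound. The fourth follows from the third and $EH_+\lesssim\ell^3a_1^{-1/2}$ in the first case, and from $ES^{-1/2}\lesssim1$ in the second.

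*The second step is to remove strong biases*, for which no expansion is available. Let $\mathsf P$ project onto the eigenvalues above $N^{3/5}$; its rank is at most $N^{2/5}$. Let $\mathcal A$ be the set of sequences satisfying

$$|v_1\cdot\sigma|\le\ell,\quad|\sigma\cdot M^\circ\sigma|\le\ell^2\|M\|_F,\quad|\mathsf P\sigma|\le\ell N^{1/5},\quad\Big|\sum_n\sigma_n\sigma_{n+j}\Big|\le\ell^2\sqrt N.\tag{15}$$

A fair coin lands in $\mathcal A$ w.o.p. We claim that under $P_1(\,\cdot\mid h)$, w.o.p. and uniformly in $h$,

$$\sigma\in\mathcal A\quad\Longrightarrow\quad h\le\min(\bar H,N^{-1/5}).\tag{16}$$

All the estimates in this step hold w.o.p. We use repeatedly that, given $g$, the vector $\sigma-m$ has independent centered bounded entries.

Suppose that $h\le N^{-1/5}$, and put $x=hg$. Then $|m-x|\le\sqrt N(h\ell)^3\le1$. Expanding the first two conditions in (15) about $m$, and then replacing $m$ by $x$, gives

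$$|v_1\cdot x|\le3\ell,\qquad x\cdot M^\circ x\lesssim\ell^2\|M\|_F+\ell\,|M^\circ x|.$$

Since $0\le M_{nn}\le1$, we have $x\cdot M^\circ x\ge x\cdot Mx-|x|^2\ge h^2Y-9\ell^2$. By (12),

$$|M^\circ x|^2\le2\|M\|_F\,x\cdot Mx+2|x|^2\lesssim\|M\|_F\,h^2Y+\ell^2.$$

Together these give $h^2Y\lesssim\ell^2\|M\|_F$, and (12) turns this into $h^2S\lesssim\ell^2h_1^2$. We also have $h\sqrt{\lambda_1}|\xi_1|\le3\ell$. Hence $h\le\bar H$.

Now suppose that $h>N^{-1/5}$ and $\sigma\in\mathcal A$; we seek a contradiction. Put $t=\min(h,1)$ and $\varepsilon=N^{-1/10}$. Split $g=\zeta+\eta$ with $\zeta=\mathsf Pg$. The two parts are independent, $\max_n|\zeta_n|\le\ell$, and the covariance of $\eta$ has norm at most $N^{3/5}$. Let $\theta(u)$ be the average of $\tanh(h\,\cdot)$ over $[u-\varepsilon,u+\varepsilon]$. This function is $(t/\varepsilon)$-Lipschitz, and monotonicity gives

$$\zeta_nm_n\ge|\zeta_n|\,\theta\big(|\zeta_n|-\varepsilon+\eta_n\,{\rm sgn}\,\zeta_n\big).$$

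For $u\ge0$ we have $E\theta(u\pm\eta_n)=P(|X|<u)$, where $X$ is the sum of $\eta_n$, a uniform variable on $[-\varepsilon,\varepsilon]$, and a variable with density $\frac h2{\rm sech}^2(h\,\cdot)$, all independent. The variable $X$ is symmetric and log-concave with standard deviation $O(1/t)$, so this probability is $\gtrsim\min(tu,1)$.

Sum the displayed lower bound over the sites with $|\zeta_n|\ge2\varepsilon$. Given $\zeta$, the sum has mean $\gtrsim t(|\zeta|^2-4\varepsilon^2N)/\ell$. By Gaussian concentration it deviates from its mean by at most $\ell|\zeta|(t/\varepsilon)N^{3/10}\le t\ell^2N^{9/10}$. The other sites contribute at least $-2\varepsilon t\ell N$ to $\zeta\cdot m$. On the other hand, the third condition in (15) gives $\zeta\cdot m\le2\ell N^{1/5}|\zeta|\le2t\ell^2N^{9/10}$. Therefore

$$|\zeta|^2\lesssim\ell^3N^{9/10}.\tag{17}$$

Fix a small constant $\kappa>0$. If $E|\zeta|^2\ge\kappa N$, then (7) with $\alpha=\lambda_1/(\kappa N)\to0$ rules out (17).

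If $E|\zeta|^2<\kappa N$, we use the last condition in (15). Let $\chi_h(u,v)={\rm sgn}\,C(j)\;t^{-2}\tanh(hu)\tanh(hv)$. The Hermite expansion of $\tanh(h\,\cdot)$ contains only odd terms. Every term in the resulting series for $E\chi_h(g_1,g_{1+j})$ is thus nonnegative, and the first is at least $2c_0:=|C(j)|(E[g_1\tanh g_1])^2$. Choose a constant $h_2\ge1$ with $4Ee^{-2h_2|g_1|}\le c_0$. Put $\chi=\chi_h$ if $h\le h_2$, and $\chi=\chi_{h_2}-2e^{-2h_2|u|}-2e^{-2h_2|v|}$ otherwise. Then $\chi\le\chi_h$, its mean is at least $c_0$, and $|\nabla\chi|\lesssim1+|u|+|v|$ uniformly in $h$.

The average $\Phi(y)=(N-j)^{-1}\sum_n\chi(y_n,y_{n+j})$ therefore satisfies $|\nabla\Phi(y)|\lesssim N^{-1/2}+|y|/N$. It follows that $E\Phi(\eta)\ge c_0-O(\sqrt\kappa)$, that every $L^p$ norm of $\Phi(\eta)-E\Phi(\eta)$ is $O_p(N^{-1/5})$, and that $\Phi(g)-\Phi(\eta)=o(1)$ under (17). For small $\kappa$ we obtain $|\sum_nm_nm_{n+j}|\gtrsim t^2N\ge N^{3/5}$. This sum differs from $\sum_n\sigma_n\sigma_{n+j}$ by $O(\ell^2\sqrt N)$, which contradicts (15). The claim (16) is proved.

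Put $R=N^{1/100}$ and truncate the likelihood ratio:

$$B_*=\int_{1/N}^bL_s\,\Pi(\mathrm ds),\qquad L_s(\sigma)=E\Big[\prod_n(1+\sigma_n\tanh sg_n);\ \max_n|g_n|\le R\Big].$$

The quantity $E_0[B-B_*;\mathcal A]$ is the $P_1$-probability that $\sigma\in\mathcal A$ and that $(h,g)$ lies in the discarded region. By (14) and (16),

$$E_0\min(1,B-B_*)\lesssim N^{-1}+E[\bar H;\bar H>b]\quad\text{is negligible.}\tag{18}$$

*The third step is to evaluate $L_s$ for $s\le b$*, keeping all orders in $s^2\hat C$. Define

$$K_s=\frac{s^2\hat C}{1+s^2\hat C},\qquad q(u)=\tfrac12\Big[\ln(1+u)-\frac u{1+u}\Big],\qquad c(s)=\sum_kq(s^2\lambda_k)-\tfrac14\sum_n(K_s)_{nn}^2.\tag{19}$$

Note that $0\le K_s\le1$ and $(K_s)_{nn}\le s^2$. Suppose that

$$|K_s\sigma|\le R,\qquad\max_n|(K_s\sigma)_n|\le sR/2.\tag{20}$$

We have $1+\sigma_n\tanh u=\exp[\sigma_nu-u^2/2+\psi(u)]$, where $\psi(u)=u^2/2-\ln\cosh u=u^4/12+O(u^6)$ and $|\psi'(u)|\le|u|^3$. Completing the square, with $z$ centered Gaussian of covariance $K_s$, gives

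$$L_s=\frac{e^{\sigma\cdot K_s\sigma/2}}{\det(1+s^2\hat C)^{1/2}}\;E\Big[e^{\Psi(K_s\sigma+z)};\ \max_n|(K_s\sigma+z)_n|\le sR\Big].$$

Because of the restriction we may take $\Psi(y)=\sum_n\psi(\min(|y_n|,sR))$, whose Lipschitz constant is at most $\sqrt N(bR)^3\le N^{-1/5}$. By (20), the shift $K_s\sigma$ changes $\Psi$ by $o(1)$, and the restriction has probability $1-o(1)$. Gaussian concentration gives $e^{\Psi(z)-E\Psi(z)}\to1$ in $L^2$. Also $E\Psi(z)=\frac14\sum_n(K_s)_{nn}^2+o(1)$, since $Nb^6\to0$. Hence, uniformly under (20),

$$\ln L_s(\sigma)=\tfrac12\,\sigma\cdot K_s^\circ\sigma-c(s)+o(1).\tag{21}$$

*The fourth step is to replace the biased flips by fair flips plus a linear signal.* Take $u_n$ independent of each other and of $(h,g)$, uniform on $[-1,1]$. Realize (1) as $\sigma_n={\rm sgn}(u_n+m_n)$, and let $\epsilon_n={\rm sgn}\,u_n$. Call the pair $(\xi,\epsilon)$ *good* if (11) holds and

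$$|\xi_1|\le\ell^{1/4},\qquad S\le\sqrt\ell,\qquad\bar H\le b.\tag{22}$$

In the next step we add further requirements, each of which either holds w.o.p. or fails with conditional probability $O(\ell^{-8})$ given $\xi_1$. The condition on $S$ is of the latter kind. Since $H_+\lesssim\ell^6h_0$ when $|\xi_1|>\ell^{1/4}$, (14) shows that $E[H_+;\text{not good}]$ is negligible. For good pairs, (6) and (14) give $2h_0\le H\le H_+/2$.

Fix $\xi$ satisfying (11) and (22), fix $h\le H_+$, and put $x=hg$. Then $|m-x|\le N^{-1/4+o(1)}$, and for $s\le b$,

$$\|K_s\|_F^2\le1+b^4\|M\|_F^2\le N^{o(1)},\qquad x\cdot K_sx\le h^2\lambda_1\xi_1^2+b^4\,g\cdot Mg\le N^{o(1)}.$$

It follows that $m\cdot K_sm$, $|K_s^\circ x|$ and $|K_s^\circ m|$ are also at most $N^{o(1)}$. Here and below, such bounds hold equally for $s\,\partial_sK_s=2K_s(1-K_s)$, which lies between $0$ and $2K_s$. This allows us to use (8).

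Put $w=\sigma-\epsilon-m$. The pairs $(\epsilon_n,w_n)$ are independent and centered, with $Ew_n^2\le2|m_n|\le2b\ell$, and

$$\sigma\cdot K_s^\circ\sigma-(\epsilon+x)\cdot K_s^\circ(\epsilon+x)=w\cdot K_s^\circ(2\epsilon+w)+2w\cdot K_s^\circ m+(m-x)\cdot K_s^\circ(2\epsilon+m+x).$$

Since $K_s^\circ$ has zero diagonal, the first two terms on the right have second moments $O(b\ell\|K_s\|_F^2)$ and $O(b\ell|K_s^\circ m|^2)$. The third has second moment at most $|m-x|^2N^{o(1)}$. By (8) with $p=2$, the difference is at most $N^{-1/20}$ for all $s\in[1/N,b]$, outside probability $N^{-1/10}$.

We must also check (20). We have $|K_s\sigma|\le|K_b\sigma|$, whose second moment is at most $N^{o(1)}$. Also $|(K_sm)_n|\le s(m\cdot K_sm)^{1/2}\le sN^{o(1)}$, while $(K_s(\sigma-m))_n$ has $L^p$ norm $O_p(s)$. Apply (8) with large $p$ and a union bound over $n$. Then (20) holds for all $s\in[1/N,b]$ outside probability $O(N^{-1/100})$. Outside an event of that probability, (21) gives

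$$\ln B_*(\sigma)=F(h)+o(1),\qquad F(h)=\ln\int_{1/N}^be^{\phi_s(h)}\,\Pi(\mathrm ds),\tag{23}$$

where $\phi_s(h)=\tfrac12(\epsilon+hg)\cdot K_s^\circ(\epsilon+hg)-c(s)$.

*The fifth step is to find the shape of $F$.* We show that $F$ is convex and compute it to accuracy $o(\ell)$. Convexity then determines its slope, as it does for free energies in statistical mechanics [11]. All estimates are uniform over good pairs and over $s\in[1/N,b]$. Let

$$\bar c(s)=\sum_kq(s^2a_k),\qquad Q(s)=\sum_k\frac{s^2a_k^2}{1+s^2a_k}\,\xi_k^2=\frac{D'(s)}s.$$

The function $q$ satisfies $q(u)\sim u^2/4$ at zero, and $q(u)\ge\frac14[u/(1+u)]^2=\frac12uq'(u)$. Low modes have $s^2(\lambda_k+1)\to0$, and all modes $k\ge2$ have $s^2a_k\le\ell^{12}$. With (10) and (11) this gives

$$\bar c(s)\gtrsim s^4(N+N^{1/6}T),\qquad Q(s)\gtrsim s^2(N+N^{1/5}U).\tag{24}$$

Thus $s^4T=o(\bar c)$ and $s^2(T+U)=o(Q)$. Also $s^2\lambda_1\xi_1^2=o(Q)$. This follows from the $k=1$ term of $Q$ if $\lambda_1>N^{1/5}$, and from $\lambda_1\xi_1^2=o(N)$ otherwise.

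Now replace $\lambda_k$ by $a_k$ in the sums $\sum_kq(s^2\lambda_k)$ and $g\cdot K_sg=\sum_ks^2\lambda_k^2\xi_k^2/(1+s^2\lambda_k)$. Terms with $\lambda_k>N^{1/5}$ change by a factor $1+o(1)$. If $\lambda_1\le N^{1/5}$, the first terms are $o(Ns^4)$ and $o(Ns^2)$. For low modes, use $\lambda_k^2-a_k^2=2\lambda_k-1$, which sums to $N-2T+o(N)$ with or without the weights $\xi_k^2$. We find

$$\sum_kq(s^2\lambda_k)=(1+o(1))\,\bar c(s)+\tfrac14Ns^4,\qquad g\cdot K_sg=(1+o(1))\,Q(s)+Ns^2.$$

The diagonal of $K_s$ cancels the extra terms. Write $(K_s)_{nn}=s^2(1-\omega_n(s))$, where $\omega_n(s)=(\hat CK_s)_{nn}$. Then $0\le\omega_n(s)\le\omega_n(b)\le1$ and $\sum_n\omega_n(b)\le T+o(N)$. Let $g^{\rm low}$ be the part of $g$ in the low modes. By Hanson–Wright, $\sum_n\omega_n(b)(g_n^{\rm low})^2\le T+o(N)$ w.o.p., and we require this of good pairs. We have $|g-g^{\rm low}|^2=\lambda_1\xi_1^2+U$ and $|g^{\rm low}|^2=N-T+o(N)$. Hence $\sum_n(K_s)_{nn}^2=Ns^4+o(\bar c)$ and $\sum_n(K_s)_{nn}g_n^2=Ns^2+o(Q)$, so that

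$$c(s)=(1+o(1))\,\bar c(s),\qquad g\cdot K_s^\circ g=(1+o(1))\,Q(s)>0.\tag{25}$$

Each $\phi_s$ is therefore convex in $h$, and so is $F$.

The same estimates give $\|K_s\|_F^2\lesssim\bar c(s)$ and $|K_s^\circ g|^2\lesssim Q(s)$. Let $G(s)=\sum_{k\ge2}q(s^2a_k)\xi_k^2$. Its coefficients are $O(\ln\ell)$, so their squares sum to $O(\bar c\ln\ell)$. By (8) with large $p$, the bounds

$$|\epsilon\cdot K_s^\circ\epsilon|+|G(s)-EG(s)|\le\ell^{1/4}\sqrt{\bar c(s)},\qquad|\epsilon\cdot K_s^\circ g|\le\ell^{1/4}\sqrt{Q(s)}\tag{26}$$

hold for all $s$ outside a further event of conditional probability $O(\ell^{-8})$ given $\xi_1$. This is our last requirement on good pairs. Since $\ell^{1/4}\sqrt X\le\ell^{-1/4}(\ell+X)$ and $q(s^2a_1)=O(\ell)$, we obtain

$$\phi_s(h)=(1+o(1))\tfrac12h^2Q(s)-(1+o(1))G(s)-\tfrac12\ln(1+s^2a_1)+o(\ell).\tag{27}$$

The expression $vu/[2(1+u)]-q(u)$ attains its maximum $d(v)$ at $u=v$. Also $\ln(1+v)\le2\sqrt{d(v)}$. So for all $s$ and $h$,

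$$\tfrac12h^2Q(s)-G(s)\le D(h)+\tfrac12\xi_1^2\ln(1+h^2a_1)\le D(h)+\ell^{1/4}\sqrt{D(h)},$$

and at $s=h$ the left side is at least $D(h)$.

Let $h\le2H$, so that $D(h)$ and $h^2Q(h)$ are $O(\ell)$. For an upper bound on $F$, absorb the factors $1+o(1)$ in (27) by applying the last inequality at $(1+o(1))h$. Then use $\int_0^b(1+s^2a_1)^{-1/2}\,\mathrm ds\lesssim\min(b,\ell a_1^{-1/2})\lesssim\ell^6e^{-\ell}$. For a lower bound when $h\ge H/2$, keep only $(1-1/\ell)h\le s\le h$. There $Q(s)\ge(1-o(1))Q(h)$ and $G(s)\le G(h)$, and the same integral over this range is $\gtrsim\min(h,a_1^{-1/2})/\ell\gtrsim e^{-\ell}/\ell$. Hence

$$F(h)\le D(h)-\ell+o(\ell)\ \text{ on }[0,2H],\qquad F(h)=D(h)-\ell+o(\ell)\ \text{ on }[H/2,2H].\tag{28}$$

Being convex, $F$ crosses any fixed level $\nu$ exactly once, at a point $(1+o(1))H$. Near $H$, its slope lies between the slopes of the chords of length $\delta H$ on either side. Over these chords $D'$ changes by a factor $1+O(\delta)$, because $Q(s)$ increases and $Q(s)/s^2$ decreases. Since $HD'(H)\asymp\ell$, letting $N\to\infty$ and then $\delta\to0$ in (28) gives $F'(h)=(1+o(1))D'(H)$ whenever $h=(1+o(1))H$. Consequently

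$$\int_{1/N}^{H_+}e^{-F}\,\mathbf 1(F>\nu)\,\Pi(\mathrm dh)\sim\frac{\rho e^{-\nu}}{D'(H)},\qquad\int_{1/N}^{H_+}\mathbf 1(F\le\nu)\,\Pi(\mathrm dh)\sim\rho H,\tag{29}$$

uniformly over good pairs. In the first integral, the tangent at the crossing gives the upper bound. The interval of length $H/\sqrt\ell$ after the crossing gives the lower bound.

We combine the five steps by computing a probability under $P_0$ as an expectation under the mixture, a device from sequential analysis [12]. Let $f(u)$ be either $e^{-u}\mathbf 1(u>\nu)$ or $\mathbf 1(u\le\nu)$. By the definition of $B_*$,

$$E_0[B_*f(\ln B_*)]=E_1\big[f(\ln B_*);\ 1/N\le h\le b,\ \max_n|g_n|\le R\big].$$

Since $B_*f(\ln B_*)$ is bounded, sequences outside $\mathcal A$ contribute negligibly. Since $f$ is bounded, (16) then lets us discard $h>H_+$. Discarding the pairs that are not good costs $O(E[H_+;\text{not good}])$, and the failure of (23) costs $O(N^{-1/100}EH_+)$. Both are negligible.

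Now integrate over $h$ at fixed $(\xi,\epsilon)$ using (29), shifting $\nu$ by an arbitrarily small amount to absorb the $o(1)$ in (23). The discarded pairs can be restored in the resulting expectations, by (6), (14) and $H\le H_++\bar H\,\mathbf 1(\bar H>b)$. Thus, for each fixed $\nu$,

$$P_0(B_*>e^\nu)\sim\rho e^{-\nu}E[1/D'(H)],\qquad E_0[B_*;B_*\le e^\nu]\sim\rho\,EH.$$

By (18), $P_0(B-B_*>\delta)$ and $E_0\min(e^\mu,B-B_*)$ are negligible for each fixed $\delta>0$. Up to negligible terms, $P_{\rm error}$ and $P_{\rm miss}=E_0[B;B\le e^\mu]$ therefore lie between the values of these two expressions at $e^\nu=e^\mu-\delta$ and at $e^\nu=e^\mu$. Letting $\delta\to0$ determines both.

It remains to treat $P_{\rm ever}$. On the event $\mathcal M=\{B_N\le e^\mu\}$, let $n_*$ be the first $n>N$ with $B_n>e^\mu$. Changing measure at time $n_*$,

$$P_{\rm ever}-P_{\rm error}=E_1[1/B_{n_*};\ \mathcal M,\ n_*<\infty]\le e^{-\mu}P_{\rm miss}.$$

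We show that this bound is asymptotically attained. The probability $P_1(\mathcal M,\ n_*>N^3)$ is at most the miss probability for $N^3$ flips. By (14) this is at most $N^{-3/4+o(1)}=o(P_{\rm miss})$.

To bound the overshoot, put $Z=\min(1,h\max_{n\le N^3}|g_n|)$ and $Z_n=E_1[Z\mid\sigma_1,\dots,\sigma_n]$. For $n\le N^3$,

$$B_n/B_{n-1}=1+\sigma_nE_1[m_n\mid\sigma_1,\dots,\sigma_{n-1}]\le1+Z_{n-1}.$$

We have $P_1(\mathcal M\setminus\mathcal A)\le e^\mu P_0(\mathcal A^c)$, and on $\mathcal A$ we have $Z\le\ell N^{-1/5}$ w.o.p., by (16). So $E_1[Z;\mathcal M]=o(P_{\rm miss})$. Doob's inequality gives $P_1(\mathcal M,\ \sup_{n\ge N}Z_n>\delta)=o(P_{\rm miss})$ for each $\delta>0$. Hence $n_*\le N^3$ and $B_{n_*}\le(1+\delta)e^\mu$ on all but a vanishing fraction of $\mathcal M$. Since $P_{\rm error}=O(P_{\rm miss}/\ell)$, we have proved the following.

**Theorem.** *For every correlation function satisfying (2), and every prior with a density near zero tending to $\rho\in(0,\infty)$, as $N\to\infty$,*

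$$\boxed{\;P_{\rm error}\sim r\,E\Big[\frac1{D'(H)}\Big],\qquad P_{\rm miss}\sim\rho\,EH,\qquad P_{\rm ever}\sim r\,EH,\;}\tag{30}$$

*with $D$ and $H$ defined by (5). In particular, by (6) and (14),*

$$(1-o(1))\,\frac{r}{(2V)^{1/4}(\ln V)^{3/4}}\;\le\;P_{\rm error}\;\lesssim\;\frac{(\ln V)^{1/2}}{V^{1/4}}.\tag{31}$$

The quarter power is thus universal, provided that experience is measured by the total squared correlation $V$ and not by the number of flips.

For the usual correlation functions the average over $\xi$ can be removed. Let $\bar D=ED$ and define $h_*$ by $\bar D(h_*)=\ell$. Suppose that $h_*^2\lambda_1=o(\ell)$. Then $X=D(h_*)/\ell$ and $D'(h_*)/\bar D'(h_*)$ are averages of the $\xi_k^2$ with weights $o(1)$, so both tend to one in probability. The ratio $H/h_*$ lies between $X^{-1/2}$ and $X^{-1/4}$. It therefore tends to one, and it is bounded in $L^2$ by (7). Likewise $\bar D'(h_*)/D'(H)$ tends to one, and it is at most $2H/h_*$. Hence

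$$P_{\rm error}\sim r/\bar D'(h_*),\qquad P_{\rm miss}\sim\rho h_*,\qquad P_{\rm ever}\sim rh_*.\tag{32}$$

If moreover $\bar D(uh_*)/\ell\to u^p$ for each $u>0$, convexity gives $\bar D'(h_*)\sim p\ell/h_*$.

Consider the setting of Ref. [4], in which $\tau=\sum_{n\ge1}C(n)^2$ is finite and $V\sim N\tau$. Truncating $\hat C-1$ at lag $N^{1/4}$ leaves a matrix of norm at most $2N^{1/4}$, and removes a matrix of squared Frobenius norm $o(V)$. By the perturbation inequality in note [13], modes with $a_k>4N^{1/4}$ contribute $o(V)$ to $\sum_ka_k^2$. The other modes have $h^2a_k\to0$ when $h\asymp(\ell/V)^{1/4}$, so in this range $\bar D(h)\sim Vh^4/2$. Thus $h_*\sim(2\ell/V)^{1/4}$, $p=4$, and $h_*^2\lambda_1=O(\sqrt\ell)$. The lower bound in (31) is attained:

$$P_{\rm error}\sim\frac{r}{(2N\tau)^{1/4}\,(\ln N)^{3/4}}.\tag{33}$$

This proves the power law predicted by Bialek and changes his formula in two places. The logarithmic exponent is $3/4$ and not $5/8$ [14]. His correlation time $\tau_c=\tau+\frac12$ is replaced by $\tau$, because $\sigma_n^2=1$ carries no information.

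The borderline case $C(n)\sim An^{-1/2}$ with $A>0$ has $V\sim A^2N\ln N$. Truncating at lag $N/\ln^2N$ leaves norm $O(\sqrt N/\ln N)$ and removes squared Frobenius norm $O(N\ln\ln N)$. The same argument gives $P_{\rm error}\sim r(2A^2N)^{-1/4}/\ln N$.

With longer memory the quartic approximation to $\bar D$ fails. Suppose that $C(n)=An^{-\gamma}[1+O(1/\ln n)]$ with $A>0$ and $0<\gamma<1/2$. This includes fractional Gaussian noise with Hurst index above the familiar threshold $3/4$ [8]. Put $\beta=1-\gamma$ and $c_\gamma=2\Gamma(1-\gamma)\sin(\pi\gamma/2)$. Then $V\asymp N^{2\beta}$ and $\ell\sim\frac\beta2\ln N$. The integral operator on $L^2(0,1)$ with kernel $|x-y|^{-\gamma}$ has eigenvalues $\mu_k\sim c_\gamma(\pi k)^{-\beta}$ [15].

The step kernel $A^{-1}N^\gamma(\hat C-1)_{\lceil Nx\rceil,\lceil Ny\rceil}$ has singular values $a_k/(AN^\beta)$. It is within $O(1/\ell)$ of $|x-y|^{-\gamma}$ in $L^2$: the strip $|x-y|\le N^{-1/2}$ contributes a negative power of $N$, and elsewhere the relative error is $O(1/\ell)$. The function $\sqrt{d(u)}$ is Lipschitz. So for $t=AN^\beta h^2\asymp\ell^\beta$, note [13] shows that $\bar D(h)^{1/2}$ and $[\sum_kd(t\mu_k)]^{1/2}$ differ by $O(t/\ell)=o(1)$. Comparing the sum with an integral,

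$$\bar D(h)\sim\frac{(c_\gamma t)^{1/\beta}}{\pi}\int_0^\infty\frac{u^{1-1/\beta}}{2(1+u)}\,\mathrm du=\frac{N(Ac_\gamma h^2)^{1/\beta}}{2|\sin(\pi/\beta)|}.$$

Hence $p=2/\beta$ and $h_*^2\lambda_1\asymp\ell^\beta=o(\ell)$, and (32) gives

$$P_{\rm error}\sim\frac{r}{\sqrt{Ac_\gamma}\,\ln N}\left(\frac{\beta\,|\sin(\pi/\beta)|\,\ln N}{N}\right)^{\beta/2}.\tag{34}$$

Every power of $N$ between $-1/2$ and $-1/4$ occurs.

In general the average over $\xi$ cannot be removed. Take $C(n)=\sum_{i\ge1}2^{-i}e^{-|n|/t_i}$ with $t_i=2^{4^i}$, and let $N=\sqrt{t_i}$. Then $\hat C-1$ is within $O(N^{3/4})$, in Frobenius norm, of a rank-one matrix with eigenvalue $2^{1-i}N=N^{1-o(1)}$. So $a_1^{-1/2}\asymp h_0$ and $h_1/h_0\ge N^{1/8-o(1)}$. For $h\le h_1$ we have $D(h)\le\frac12h^2a_1\xi_1^2+S/4$, which gives $P(H>h)\gtrsim\min(1,\sqrt\ell\,h_0/h)$. Integrating, $EH\gtrsim\ell^{3/2}h_0$, whereas $h_*\lesssim\sqrt\ell\,h_0$. Along these values of $N$ the upper bound in (31) is attained up to a constant. Neither logarithmic exponent in (31) can be improved.

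Ref. [4] also considers a fluctuating coupling between successive flips in place of a bias. In that model the products $\sigma_n\sigma_{n+1}$ follow (1) exactly and carry all the information. Every result above therefore holds for it, with $N$ replaced by $N-1$.

In each of the short-memory, borderline and power-law cases, $p\ell\sim\ln N$ and so $P_{\rm ever}\sim(\ln N)\,P_{\rm error}$. An observer who keeps watching a fair coin is thus much more likely to doubt it again at some later time than to doubt it now. These statements are asymptotic. Our error terms vanish slowly, and we make no numerical claim for the short sequences used in perceptual experiments. We have also not treated biases with a permanent or exactly periodic component, or priors whose density vanishes at zero amplitude. Within the remaining class, the difficulty of trusting a fair coin is set, up to logarithms, by the single number $V$.

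---

[1] D Kahneman & A Tversky, *Cognitive Psych* **3**, 430–454 (1972); RS Nickerson, *Psych Rev* **109**, 330–357 (2002).

[2] JJ Williams & TL Griffiths, *J Exp Psych: Learning, Memory, and Cognition* **39**, 1473–1490 (2013).

[3] DM Ritzwoller & JP Romano, *Rev Econ Stud* **89**, 976–1007 (2022); arXiv:1908.01406.

[4] W Bialek, "Should you believe that this coin is fair?", arXiv preprint (August 2005).

[5] H Rubin & J Sethuraman, *Sankhyā A* **27**, 347–356 (1965). The insight that Bayes tests operate at moderate deviations, with misses more probable than false alarms by a logarithmic factor, goes back to this work.

[6] BR Johnson & DR Truax, *Ann Statist* **2**, 278–294 (1974).

[7] J Datta, NG Polson, V Sokolov & D Zantedeschi, arXiv:2602.11132 (2026); NG Polson, V Sokolov & D Zantedeschi, arXiv:2602.15297 (2026).

[8] C Cai & Y Shang, arXiv:2601.02622 (2026); C Cai, Y Shang, W Xiao & C Zhang, arXiv:2603.22888 (2026). For the threshold $3/4$ see also P Cheridito, *Bernoulli* **7**, 913–934 (2001).

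[9] M Rudelson & R Vershynin, *Electron Commun Probab* **18**, no. 82 (2013).

[10] G Pisier, in *Probability and Analysis*, Lecture Notes in Mathematics 1206, pp. 167–241 (Springer, Berlin, 1986).

[11] RB Griffiths, *J Math Phys* **5**, 1215–1222 (1964).

[12] H Robbins & D Siegmund, *Ann Math Statist* **41**, 1410–1429 (1970); TL Lai & D Siegmund, *Ann Statist* **5**, 946–954 (1977).

[13] The $\ell^2$ distance between the ordered singular values of two matrices, or of two Hilbert–Schmidt operators, is at most the Frobenius (Hilbert–Schmidt) norm of their difference. See L Mirsky, *Quart J Math* **11**, 50–59 (1960); the operator case follows by finite-rank approximation.

[14] The threshold equation for $z_+$ in Ref. [4], inserted in the Gaussian tail, gives a factor $z_+^{-3/2}$ with $z_+^2\sim\frac12\ln N$. That heuristic, carried through, thus also yields the exponent $3/4$.

[15] MS Veillette & MS Taqqu, *Bernoulli* **19**, 982–1005 (2013), Theorem 3.2, and the earlier work cited there.
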